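# Learning over All Invariant Kernels: A Geometric Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a closed group of isometries of a connected Riemannian manifold. We ask whether regularization can learn a kernel from the class of *all* normalized continuous $G$-invariant kernels, with no restriction on bandwidth, smoothness or parametric form. For inputs in a compact set with nonempty interior, we give a necessary and sufficient condition. Suppose that every nonzero tangent vector has an infinite orbit under the stabilizer of its base point. Then, for Lipschitz losses and every distribution, the learned predictor competes with all predictors of bounded norm, over all invariant kernels, at the rate $\log m/\sqrt m$, where $m$ is the sample size. If the condition fails, predictors of bounded norm shatter arbitrarily large sets, and no algorithm has a distribution-free guarantee. The proof needs no formula for the kernels. It rests on a smoothing estimate for products of averages over the stabilizer which is uniform over all scales.

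## 1 Introduction

Kernel methods fit examples $(x_j,y_j)\in\mathcal X\times\mathbb R$, $j=1,\dots,m$, by minimizing

$$Q_\mu(f,K)=\sum_{j=1}^m q(y_j,f(x_j))+\mu\|f\|_K^2 \tag{1}$$

over the reproducing kernel Hilbert space $\mathcal H_K$. Here $q$ is a loss and $\mu>0$. The same criterion can select the kernel from a family $\mathcal K$, as in [8, 10]:

$$Q_\mu(\mathcal K)=\inf\{Q_\mu(f,K): K\in\mathcal K,\ f\in\mathcal H_K\}. \tag{2}$$

Argyriou, Micchelli and Pontil [2] took $\mathcal K$ to be the set of mixtures of basic kernels indexed by a compact set, and proved that $m+1$ basic kernels suffice at the optimum. For Gaussians they then removed all bounds on the variance. By Schoenberg's theorem [16], the search thereby covers every radial profile which is positive definite in all dimensions. They left error bounds for later study.

This last step suggests doing without parametric families altogether. One prescribes only a group $G$ of symmetries of the input space, and lets the data choose among all kernels with $K(gx,gt)=K(x,t)$. On the real line this fails, because the kernels $\cos\omega(x-t)$ can fit arbitrary labels at bounded cost. Our question is for which spaces and groups it succeeds.

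Earlier bounds do not decide this. For finitely many basic kernels the price of selection is logarithmic in their number [6]. Ying and Zhou [22] reduced the learnability of a family to that of its sections $K(x,\cdot)$ and established it for Gaussians; see also [11]. Srebro and Ben-David [17] and Ying and Campbell [21] gave bounds in terms of the pseudo-dimension or entropy of the family. Invariant kernels can be described through group representations [3, 20], but such descriptions do not supply these quantities. The basic radial kernels of the plane, $J_0(\omega|x-t|)$, already have infinite pseudo-dimension. On the manifold of complete flags in $\mathbb C^3$, the extreme invariant kernels form families of unbounded dimension. Our question also differs from that of learning an invariant *function* with a given kernel [19], since our predictors need not have any symmetry.

We answer the question for every closed group of isometries of a connected Riemannian manifold, when the inputs lie in a compact set with nonempty interior. Say that $G$ has a *preferred direction* if some nonzero tangent vector has a finite orbit under the stabilizer of its base point. If there is none, the squared Rademacher complexity of all invariant kernels together is $O(\log^2m/m)$, against $O(1/m)$ for a single kernel (Theorem 1). If there is one, it does not tend to zero (Theorem 2). Thus either (2) learns Lipschitz losses at the rate $\log m/\sqrt m$ under every distribution, or distribution-free learning is impossible (Theorem 3).

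The method has several sources. Ragozin [14] proved that convolutions of enough continuous zonal measures on an isotropy irreducible space are absolutely continuous. Quantitative smoothing by repeated convolution is due to Ricci and Stein [15] and to Christ, Nagel, Stein and Wainger [5]. Metrics built from iterated brackets go back to [12], and Stein and Street [18] used the Noetherian property of analytic germs to obtain uniformity over scales. The moment method is used much as in [1, 6]. What we add is a smoothing estimate for long products of unrelated averages, with controlled dependence on their length, and an argument that converts it into a complexity bound.

Section 2 fixes notation. Section 3 proves the dichotomy, and Section 4 gives the error bounds and examples.

## 2 Background and Notation

A *kernel* is a symmetric real function $K$ on $\mathcal X\times\mathcal X$ whose matrices $K_{\mathbf x}=(K(x_i,x_j))_{i,j}$ are positive semidefinite. It is *normalized* if $K(x,x)=1$ for all $x$. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. The reproducing property gives

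$$\sup_{\|f\|_K\le1}\sum_j\varepsilon_jf(x_j)=\Big\|\sum_j\varepsilon_jK(x_j,\cdot)\Big\|_K=(\varepsilon,K_{\mathbf x}\varepsilon)^{1/2}. \tag{3}$$

We therefore measure a family of normalized kernels on a set $S\subseteq\mathcal X$ by

$$\chi_m(\mathcal K,S)=\frac1m\,\sup_{\mathbf x\in S^m}\ \mathbb E\sup_{K\in\mathcal K}(\varepsilon,K_{\mathbf x}\varepsilon).$$

This is a variant of the Rademacher chaos complexity of [21]. It lies between $1$ and $m$, and equals $1$ for a single kernel.

Throughout, $\mathcal X$ is a connected Riemannian manifold of positive dimension. The loss $q$ is measurable, nonnegative and $1$-Lipschitz in its second argument. The examples are independent draws from a distribution with $\mathbb E\,q(y,0)<\infty$, and the risk of $f$ is $\mathcal E(f)=\mathbb E\,q(y,f(x))$. Learning rules are assumed measurable. The following standard consequence of symmetrization is proved in the appendix.

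**Lemma 1.** *Let $\mathcal K$ consist of normalized continuous kernels, and let the inputs lie in $S$. Any rule which selects $\hat K\in\mathcal K$ and $\hat f\in\mathcal H_{\hat K}$ satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le\frac1m\,\mathbb E\,Q_\mu(\hat f,\hat K)+\frac{\chi_m(\mathcal K,S)}{\mu}.$$

Let $G$ be a closed subgroup of the isometry group of $\mathcal X$. It is a Lie group which acts smoothly and properly, so its orbits are closed and its stabilizers $G_x$ are compact [7]. We write $\mathcal K(G)$ for the convex set of all normalized continuous kernels with

$$K(gx,gt)=K(x,t),\qquad g\in G,\quad x,t\in\mathcal X.$$

Closedness is no restriction, since a group and its closure have the same continuous invariant kernels.

**Lemma 2.** *If $G$ has no preferred direction, then it is transitive.*

*Proof.* The distance $\rho$ to a fixed orbit is an invariant Lipschitz function. Wherever its gradient exists, the gradient is fixed by the stabilizer and hence vanishes. By Rademacher's theorem $\rho$ is constant, so the closed orbit is all of $\mathcal X$. □

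For transitive $G$ we use the following notation. Fix $o\in\mathcal X$, and let $H$ be the identity component of $G_o$. Let $\mathfrak h\subseteq\mathfrak g$ be the Lie algebras of $H$ and $G$, and put $n=\dim\mathfrak g$. Give $\mathfrak g$ an $\mathrm{Ad}(G_o)$-invariant Euclidean norm $|\cdot|$, choose an orthonormal basis $(Y_a)$ of $\mathfrak h$, and put $\mathfrak m=\mathfrak h^\perp$.

The map $Z\mapsto\exp(Z)o$ on $\mathfrak m$ is a diffeomorphism near $0$. Its differential identifies the adjoint action of $G_o$ on $\mathfrak m$ with its action on $T_o\mathcal X$. Since $H$ is connected and has finite index in $G_o$, there is no preferred direction if and only if

$$Z\in\mathfrak m,\quad[\mathfrak h,Z]=0\quad\Longrightarrow\quad Z=0. \tag{4}$$

By a *representation* we mean a strongly continuous orthogonal representation $\pi$ of $G$ on a real Hilbert space. The operator $P=\int_H\pi(h)\,dh$ is the orthogonal projection onto the $H$-fixed vectors. Each $K\in\mathcal K(G)$ defines a representation on $\mathcal H_K$ by $\pi(g)f=f(g^{-1}\cdot)$. The unit vector $v=K(o,\cdot)$ satisfies $Pv=v$, so

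$$K(o,go)=\langle v,P\pi(g)Pv\rangle. \tag{5}$$

## 3 Characterization of the Learnable Symmetries

Our main result is the following.

**Theorem 1.** *If $G$ has no preferred direction and $S\subseteq\mathcal X$ is compact, then there is a constant $C=C(\mathcal X,G,S)$ such that*

$$\chi_m(\mathcal K(G),S)\le C\log^2m,\qquad m\ge2.$$

By (5), the form $(\varepsilon,K_{\mathbf x}\varepsilon)$ is controlled by a random sum of operators $P\pi(g)P$. We shall expand a power of this sum into products. Each product averages $\pi$ over a region of $G$, which may be arbitrarily thin because inputs can cluster at unrelated scales in different directions. We attach a metric to the region and show that the product is smoothing in that metric. Only polynomially many metrics will be needed.

Until Theorem 1 is proved, we assume that $G$ is transitive and satisfies (4). The letter $C$ denotes constants which may change from line to line. They never depend on the sample, the representation or the length of a product.

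We first construct the metrics. For $X_1,\dots,X_s\in\mathfrak g$ and $I=(i_1,\dots,i_l)$, write $X_I=\mathrm{ad}X_{i_1}\cdots\mathrm{ad}X_{i_{l-1}}X_{i_l}$. On the span of the $X_I$ with $1\le l\le n^2$, define the Euclidean norm

$$\|X\|=\min\Big\{\Big(\sum_Ic_I^2\Big)^{1/2}:X=\sum_Ic_IX_I\Big\}.$$

We call it the norm *adapted* to $X_1,\dots,X_s$.

**Lemma 3.** *Let $R\ge2$, $s\le R$ and $|X_i|\le R$ for all $i$. Then the above span is the Lie algebra generated by the $X_i$, and on it*

$$\|[X,X']\|\le R^C\|X\|\,\|X'\|.$$

*Proof.* On the space of $n\times n$ matrices consider the linear map

$$\Psi(M)=\sum_i(\mathrm{ad}X_i)M(\mathrm{ad}X_i)^\top,$$

whose norm is at most $R^C$. Put $\Sigma_0=\sum_iX_iX_i^\top$ and

$$\Sigma=\sum_{j=0}^{n^2-1}\Psi^j(\Sigma_0)=\sum_IX_IX_I^\top.$$

The unit ball of the adapted norm is the ellipsoid with support function $\xi\mapsto(\xi^\top\Sigma\xi)^{1/2}$.

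By the Cayley–Hamilton theorem, $\Psi^{n^2}$ is a combination of lower powers with coefficients bounded by $R^C$. All the matrices $\Psi^j(\Sigma_0)$ are positive semidefinite, so $\Psi(\Sigma)\preceq R^C\Sigma$. Hence each $\mathrm{ad}X_i$ maps the unit ball into $R^C$ times itself. In particular it preserves the span, which is therefore the generated Lie algebra. Each $\mathrm{ad}X_I$ is a commutator of at most $n^2$ of these operators, and there are at most $R^C$ indices $I$. The bound follows. □

The next lemma is where condition (4) enters. It recovers a small displacement from the stabilizers of its two endpoints.

**Lemma 4.** *There is a ball $\mathcal B=\{Z\in\mathfrak m:|Z|\le r_0\}$, with $0<r_0\le1$, and a fixed finite list of iterated brackets with the following property. Every $Z\in\mathcal B$ is a linear combination, with coefficients bounded by $C$, of these brackets of the vectors $Y_a$ and $\mathrm{Ad}(\exp Z)Y_a$.*

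*Proof.* Let $\mathcal R$ be the ring of germs at $0$ of real analytic functions on $\mathfrak m$. It is a Noetherian local ring, whose maximal ideal we denote by $\mathcal I$. The germs of analytic maps $\mathfrak m\to\mathfrak g$ form a finitely generated $\mathcal R$-module $\mathcal M$, which is a Lie algebra under the pointwise bracket. Regard $Z$ as the inclusion map, an element of $\mathcal M$. Let $\mathcal L$ be the Lie subalgebra over $\mathcal R$ generated by the $Y_a$ and $e^{\mathrm{ad}Z}Y_a$.

It suffices to show that $Z\in\mathcal L$. Krull's intersection theorem [23] gives $\mathcal L=\bigcap_k(\mathcal L+\mathcal I^k\mathcal M)$. We may therefore fix $k$ and work modulo the Lie ideal $\mathcal I^k\mathcal M$.

Let $E$ be the smallest real subspace which contains $Z$ and is invariant under $\mathrm{ad}\,\mathfrak h$. Let $\mathcal N$ be the real Lie algebra generated by $E$. It is nilpotent, because $E\subseteq\mathcal I\mathcal M$. The element

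$$e^{\mathrm{ad}Z}Y_a-Y_a=\sum_{j\ge1}\frac1{j!}(\mathrm{ad}Z)^{j-1}[Z,Y_a]$$

lies in $\mathcal L\cap\mathcal N$ and equals $[Z,Y_a]$ modulo $[\mathcal N,\mathcal N]$. Thus the $\mathrm{ad}\,\mathfrak h$-invariant space

$$\mathcal N'=(\mathcal L\cap\mathcal N)+[\mathcal N,\mathcal N]$$

contains every $[Y_a,Z]$.

The operators $\mathrm{ad}Y_a$ are skew-symmetric on $\mathfrak m$, and by (4) their common kernel is zero. Hence $\sum_a(\mathrm{ad}Y_a)^2$ is invertible on $\mathfrak m$, and the identity of $\mathfrak m$ is a polynomial in it without constant term. It follows that $Z\in\mathcal N'$, so $E\subseteq\mathcal N'$ and $\mathcal N'=\mathcal N$.

A subalgebra which spans a nilpotent Lie algebra modulo its derived algebra is the whole algebra, by induction along the lower central series. Therefore $\mathcal L\cap\mathcal N=\mathcal N$, and $Z\in\mathcal L$. □

A *word* of length $p\ge1$ is a sequence $w=(Z_1,\dots,Z_p)$ of *letters* from $\mathcal B$. With $g_j=\exp Z_j$, we associate to it the operator

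$$A_w=P\pi(g_1)P\pi(g_2)\cdots P\pi(g_p)P.$$

A *base* of $w$ is a set $\beta$ of at most $n$ of its letters such that every letter is a combination of $\beta$ with coefficients in $[-1,1]$. Bases exist: among the letters, choose a basis of their span of maximal volume and apply Cramer's rule.

Let $\mathfrak l_\beta$ be the Lie algebra generated by $\beta$ and the $Y_a$, with the norm $\|\cdot\|_\beta$ adapted to these vectors. Lemma 3 gives

$$\|[X,X']\|_\beta\le C\|X\|_\beta\|X'\|_\beta. \tag{6}$$

Let $L_\beta$ be the connected Lie subgroup with this algebra, not necessarily closed in $G$. Give it the left-invariant Riemannian metric defined by $\|\cdot\|_\beta$, and let $|u|_\beta=|u^{-1}|_\beta$ be the distance from $u$ to the identity.

Each $h\in H$ and each $g_j^{\pm1}$ is the exponential of a vector of $\beta$-norm at most $C$. Hence

$$|u|_\beta\le C,\qquad\|\mathrm{Ad}(u)X\|_\beta\le C\|X\|_\beta,\qquad u\in H\cup\{g_1^{\pm1},\dots,g_p^{\pm1}\},\quad X\in\mathfrak l_\beta. \tag{7}$$

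Put $u_0=1$, $u_j=g_1\cdots g_j$ and $H_j=u_jHu_j^{-1}$. The rotations about the points $u_jo$ generate all of $\mathfrak l_\beta$, in the following quantitative sense.

**Lemma 5.** *Let $\mathcal V\subseteq\mathfrak l_\beta$ be the set of vectors*

$$\mathrm{Ad}(z_1\cdots z_iu_j)Y_a,\qquad0\le i<n^2,\quad0\le j\le p,\quad z_1,\dots,z_i\in H_0\cup\dots\cup H_p.$$

*The unit ball of $\|\cdot\|_\beta$ lies in $C^{p^2}$ times the convex hull of $\pm\mathcal V$.*

*Proof.* Let $\|\cdot\|_w$ be the norm adapted to the vectors $\mathrm{Ad}(u_j)Y_a$, $0\le j\le p$. Lemma 3 applies with $R=C^p$, so the bracket has norm at most $C^p$ for $\|\cdot\|_w$.

Apply the automorphism $\mathrm{Ad}(u_{j-1})$ to the expression for $Z_j$ in Lemma 4. This shows that $Z_j'=\mathrm{Ad}(u_{j-1})Z_j$ belongs to the domain of $\|\cdot\|_w$, and that $\|Z'_j\|_w\le C^p$.

On $\mathfrak g$ the operators $\mathrm{ad}Z_j'$ and $\mathrm{ad}Z_j$ are conjugate, so the characteristic polynomial of the former has bounded coefficients. Reducing the exponential series modulo this polynomial expresses $e^{-\mathrm{ad}Z'_j}$ as a polynomial in $\mathrm{ad}Z_j'$ of degree less than $n$, with bounded coefficients. Its operator norm for $\|\cdot\|_w$ is therefore at most $C^p$.

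Since $u_j=\exp(Z_j')u_{j-1}$, we have

$$Z_j=e^{-\mathrm{ad}Z_1'}\cdots e^{-\mathrm{ad}Z'_{j-1}}Z_j',\qquad\text{so}\qquad\|Z_j\|_w\le C^{p^2}.$$

Also $\|Y_a\|_w\le1$. Taking brackets of length at most $n^2$, we obtain $\|X\|_w\le C^{p^2}\|X\|_\beta$ for all $X\in\mathfrak l_\beta$.

Finally, $\mathrm{ad}Y_a$ lies in the linear span of $\mathrm{Ad}(H)$, so it is a fixed finite combination of operators $\mathrm{Ad}(h)$. Then $\mathrm{ad}(\mathrm{Ad}(u_j)Y_a)$ is the same combination of the operators $\mathrm{Ad}(u_jhu_j^{-1})$. Thus each bracket in the definition of $\|\cdot\|_w$ lies in $C$ times the convex hull of $\pm\mathcal V$. There are at most $C^p$ such brackets, and the claim follows. □

We can now prove the smoothing estimate. It is essential that its exponent does not depend on $p$.

**Lemma 6.** *There is $\alpha>0$ such that, for every representation, every word $w$ of length $p$ with base $\beta$, and every $u\in L_\beta$,*

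$$\|(\pi(u)-I)A_w\|\le C^{p^2}|u|_\beta^\alpha.$$

*Proof.* We may assume that $0<|u|_\beta\le1$. For $\mathbf h=(h_0,\dots,h_p)\in H^{p+1}$ put $\gamma(\mathbf h)=h_0g_1h_1\cdots g_ph_p$. Let $k=2n^3$, and consider the product of $k$ blocks

$$F(\theta)=\prod_{i=1}^k\gamma(\mathbf h^i)\gamma(\tilde{\mathbf h}^i)^{-1},\qquad\theta=(\mathbf h^i,\tilde{\mathbf h}^i)_{i\le k}\in H^{2k(p+1)}.$$

Integration against normalized Haar measure gives

$$\int\pi(F(\theta))\,d\theta=(A_wA_w^*)^k.$$

Let the index $c$ specify one coordinate $h^i_j$ and one vector $Y_a$. Write $\partial_c$ for differentiation along the measure-preserving flow $h^i_j\mapsto\exp(tY_a)h^i_j$. On the dense space of smooth vectors,

$$\partial_c\,\pi(F)=d\pi(X_c)\,\pi(F), \tag{8}$$

where $X_c(\theta)=\mathrm{Ad}(g)Y_a$ and $g$ is the product of the factors of $F$ to the left of $h_j^i$. By (7), $\|X_c\|_\beta\le C^p$. In $\beta$-orthonormal coordinates on $\mathfrak l_\beta$, put

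$$M(\theta)=\sum_cX_cX_c^\top,\qquad D(\theta)=\det M(\theta)\ge0.$$

We first find a point at which $D$ is not too small. By Lemma 5 and multilinearity, some $\dim\mathfrak l_\beta$ vectors of $\mathcal V$ have determinant at least $C^{-p^2}$ in absolute value. A block can be made equal to any element of any $H_j$, by setting all its coordinates except $h_j$ to the identity. Given $\mathrm{Ad}(z_1\cdots z_iu_j)Y_a\in\mathcal V$, choose consecutive blocks

$$z_1,\ \dots,\ z_i,\ 1,\ z_i^{-1},\ \dots,\ z_1^{-1},$$

with all coordinates of the middle block equal to the identity. The given vector then occurs among the $X_c$ of the middle block, and the product of these blocks is $1$. This uses fewer than $2n^2$ blocks, so we can do it for each of the chosen vectors in turn. We obtain a point $\theta^*$ with $D(\theta^*)\ge C^{-p^2}$.

Let $\mathcal P$ be the finite-dimensional space of functions on $H$ which are polynomials of degree at most $2n$ in the entries of $\mathrm{Ad}(h)$ on $\mathfrak g$. As a function of any single coordinate $h$ of $\theta$, each $X_c$ is affine in these entries; recall that $\mathrm{Ad}(h^{-1})=\mathrm{Ad}(h)^\top$. Hence $D$ and the entries of $\mathrm{adj}(M)X_c$, where $\mathrm{adj}$ denotes the adjugate, belong to $\mathcal P$ in each coordinate separately. They are bounded by $C^p$. By equivalence of norms on $\mathcal P$, so are their first derivatives.

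Apply Lemma 7 of the appendix to one coordinate at a time, each time replacing that coordinate by its value in $\theta^*$. For a fixed $\sigma\in(0,1]$ this gives

$$\int D^{-\sigma}d\theta\le C^{2k(p+1)}D(\theta^*)^{-\sigma}\le C^{p^2}.$$

For $0<\tau\le1$ define

$$W=\int\frac{D}{D+\tau}\,\pi(F)\,d\theta.$$

Since $\tau/(D+\tau)\le(\tau/D)^\sigma$, we have

$$\|(A_wA_w^*)^k-W\|\le C^{p^2}\tau^\sigma. \tag{9}$$

For $X\in\mathfrak l_\beta$, the identity $M\,\mathrm{adj}(M)=DI$ yields

$$\frac D{D+\tau}X=\sum_cb_cX_c,\qquad b_c=\frac{X_c^\top\mathrm{adj}(M)X}{D+\tau}.$$

Here $|\partial_cb_c|\le C^p\tau^{-2}\|X\|_\beta$. By (8) and integration by parts,

$$d\pi(X)W=-\sum_c\int(\partial_cb_c)\,\pi(F)\,d\theta$$

on smooth vectors. This operator has norm at most $C^p\tau^{-2}\|X\|_\beta$. Integrating along a shortest path from the identity to $u$, we find

$$\|(\pi(u)-I)W\|\le C^p\tau^{-2}|u|_\beta. \tag{10}$$

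Put $J=\pi(u)-I$ and $\tau=|u|_\beta^{1/3}$. Then (9) and (10) give $\|J(A_wA_w^*)^k\|\le C^{p^2}|u|_\beta^{\sigma/3}$. It remains to remove the power $k$. For a unit vector $\xi$ let $\eta=J^*\xi$, so that $\|\eta\|\le2$. The spectral theorem and Hölder's inequality give

$$\|A_w^*\eta\|^2\le\|\eta\|^{2-2/k}\big\langle(A_wA_w^*)^k\eta,\eta\big\rangle^{1/k}\le4\big(2\|J(A_wA_w^*)^k\|\big)^{1/k}.$$

The lemma follows with $\alpha=\sigma/(6k)$. □

*Proof of Theorem 1.* Choose $r_1>0$ such that $\exp(\mathcal B)o$ contains all points within distance $r_1$ of $o$. Partition $S$ into finitely many sets of diameter less than $r_1$, and split the sum in (3) accordingly. By the Cauchy–Schwarz inequality, it suffices to prove

$$\mathbb E\sup_{K\in\mathcal K(G)}(\varepsilon,K_{\mathbf x}\varepsilon)\le Cp^2m,\qquad p=\lceil\log2m\rceil, \tag{11}$$

for any $m\ge1$ points at mutual distances less than $r_1$.

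Write $x_i=a_io$ with $a_i\in G$, and $a_i^{-1}x_j=\exp(Z_{ij})o$ with $Z_{ij}\in\mathcal B$. To each of the $N=2m^2$ indices $e=(i,j,\pm)$ attach the letter $Z_e=\pm Z_{ij}$ and the sign $\varepsilon_e=\varepsilon_i\varepsilon_j$. In the representation defined by $K$, the operator

$$T=\sum_e\varepsilon_eP\pi(\exp Z_e)P$$

is self-adjoint, and (5) gives $2(\varepsilon,K_{\mathbf x}\varepsilon)=\langle v,Tv\rangle\le\|T\|$. Moreover,

$$T^p=\sum_w\varepsilon_wA_w,$$

where $w$ runs over the $N^p$ sequences of $p$ indices and $\varepsilon_w$ is the product of their signs. Assign a base $\beta(w)$ to each of these words. At most $(N+1)^n\le C^p$ different bases occur.

As $N\le e^{2p}$, we can choose $\delta=C_1^{-p^2}\le1$, with $C_1$ a constant, so that the bound in Lemma 6 is at most $N^{-p}$ whenever $|u|_\beta\le\delta$. Let $U_\beta$ be the ball of radius $\delta$ about the identity in $L_\beta$. Using Riemannian volume, which is a left Haar measure, define

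$$\Phi_\beta=\frac1{\mathrm{vol}\,U_\beta}\int_{U_\beta}\pi(u)\,du,\qquad B_\beta=\Phi_\beta^*\sum_{\beta(w)=\beta}\varepsilon_wA_w.$$

Then $\|(\Phi_{\beta(w)}^*-I)A_w\|\le N^{-p}$ for every $w$, and so

$$\|T\|^p=\|T^p\|\le1+\sum_\beta\|B_\beta\|. \tag{12}$$

Fix $\beta$ and expand $(B_\beta B_\beta^*)^p$. The terms are indexed by $2p$-tuples $\mathbf w$ of words with base $\beta$. Apart from its sign $\varepsilon_{\mathbf w}$, each term is the average of $\pi(gu)$, where $g\in L_\beta$ is random and $u$ is independent of $g$ and uniform on $U_\beta$. The law of $gu$ has a density $\varphi_{\mathbf w}$ with

$$0\le\varphi_{\mathbf w}\le1/\mathrm{vol}\,U_\beta.$$

By (7), it is supported in the ball $V_\beta$ of radius $Cp^2$ about the identity. These densities do not depend on $K$. Consequently,

$$\sup_K\|B_\beta\|^{2p}\le\int_{V_\beta}\Big|\sum_{\mathbf w}\varepsilon_{\mathbf w}\varphi_{\mathbf w}(g)\Big|\,dg. \tag{13}$$

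Every product of signs has nonnegative expectation. In the second moment of the integrand we may therefore replace each density by its upper bound, and then sum over all sequences of $4p^2$ indices. We have $\sum_e\varepsilon_e=2(\sum_i\varepsilon_i)^2$ and $\mathbb E(\sum_i\varepsilon_i)^{2l}\le(2lm)^l$. Hence

$$\mathbb E\Big(\sum_{\mathbf w}\varepsilon_{\mathbf w}\varphi_{\mathbf w}(g)\Big)^2\le\frac{\mathbb E\big(\sum_e\varepsilon_e\big)^{4p^2}}{(\mathrm{vol}\,U_\beta)^2}\le\frac{(16p^2m)^{4p^2}}{(\mathrm{vol}\,U_\beta)^2}.$$

By (6) and Lemma 8 of the appendix,

$$\mathrm{vol}\,V_\beta/\mathrm{vol}\,U_\beta\le e^{Cp^2}\delta^{-n}\le C^{p^2}.$$

Thus (13) gives $\mathbb E\sup_K\|B_\beta\|^{2p}\le(Cp^2m)^{2p^2}$, and so $\mathbb E\sup_K\|B_\beta\|\le(Cp^2m)^p$. Summing over the bases in (12), we obtain $\mathbb E\sup_K\|T\|^p\le(Cp^2m)^p$. Jensen's inequality now yields (11). □

The condition in Theorem 1 is also necessary, and in its absence $\chi_m$ has the largest possible order.

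**Theorem 2.** *Suppose that $G$ has a preferred direction and that $S$ has nonempty interior. There is $b<\infty$ such that, for every $m$, some points $x_1,\dots,x_m\in S$ have the following property. For each $y\in\{-1,1\}^m$ there are $K\in\mathcal K(G)$ and $f\in\mathcal H_K$ with*

$$\|f\|_K\le b,\qquad y_jf(x_j)\ge1\quad(1\le j\le m).$$

*In particular, $\chi_m(\mathcal K(G),S)\ge m/b^2$.*

*Proof.* We shall find points $x(t)\in S$, $0\le t\le t_0$, with $t_0>0$, and for each $\omega\in\mathbb R$ a kernel $K_\omega\in\mathcal K(G)$ and a function $f_\omega$ such that

$$f_\omega(x(t))=\cos\omega t,\qquad\sup_\omega\|f_\omega\|_{K_\omega}<\infty. \tag{14}$$

This suffices. Take $x_j=x(t_j)$ with $t_1,\dots,t_m$ rationally independent. By Kronecker's theorem, for each $y$ some $\omega$ satisfies $y_j\cos\omega t_j\ge1/2$ for all $j$, and we put $f=2f_\omega$. The bound on $\chi_m$ then follows from (3).

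Choose $o$ in the interior of $S$. Suppose first that $G$ is not transitive. The closed orbit $Go$ contains no neighborhood of $o$, since otherwise it would also be open. Hence $\rho(x)=\mathrm{dist}(x,Go)$ takes on $S$ all values in some interval $[0,t_0]$. Then (14) holds with $K_\omega(x,x')=\cos\omega(\rho(x)-\rho(x'))$ and $f_\omega=K_\omega(o,\cdot)$.

Now let $G$ be transitive. Since (4) fails, some nonzero $Z\in\mathfrak m$ is fixed by $\mathrm{Ad}(H)$. Put $x(t)=\exp(tZ)o$. If $g$ and $g'$ are close to the identity and $go=g'o$, then $g^{-1}g'\in H$, so $gx(t)=g'x(t)$. The curves $gx(t)$ are therefore the integral curves of a smooth nonvanishing vector field near $o$. The flow-box theorem provides a smooth function $s$ near $o$ such that

$$s(gx(t))=s(go)+t \tag{15}$$

for $g$ near the identity and small $t$.

Let $\zeta$ be a continuous cutoff, compactly supported in the domain of $s$ and equal to $1$ near $o$. Choose a compact symmetric neighborhood $U$ of the identity and $t_0>0$ such that, for $g\in U$ and $0\le t\le t_0$, equation (15) holds, $\zeta(gx(t))=1$ and $x(t)\in S$. With left Haar measure on $G$, put $\psi=\zeta e^{i\omega s}$ and $\kappa=\int_G\zeta(g^{-1}o)^2dg$. This number is finite because the action is proper. Define

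$$K_\omega(x,x')=\frac1\kappa\,\mathrm{Re}\int_G\psi(g^{-1}x)\overline{\psi(g^{-1}x')}\,dg,$$

$$f_\omega(x)=\frac1{\mathrm{vol}\,U}\,\mathrm{Re}\int_U\psi(g^{-1}x)\overline{\psi(g^{-1}o)}\,dg.$$

The kernel $K_\omega$ is continuous, invariant and normalized. Its feature map is $x\mapsto\big(g\mapsto\kappa^{-1/2}\psi(g^{-1}x)\big)$, with values in $L^2(G;\mathbb C)$ regarded as a real Hilbert space. The function $f_\omega$ is a linear functional of this map, so $\|f_\omega\|_{K_\omega}\le(\kappa/\mathrm{vol}\,U)^{1/2}$. Finally, (15) gives $f_\omega(x(t))=\cos\omega t$. □

## 4 Error Bounds for Learning the Kernel

We return to problem (2). Its infimum need not be attained, so we allow approximate minimizers.

**Theorem 3.** *Let $S\subseteq\mathcal X$ be compact with nonempty interior, and let $m\ge2$.*

*(a) Suppose that $G$ has no preferred direction. Let $\mathcal K\subseteq\mathcal K(G)$, let $\mu=\sqrt m\log m$, and select $\hat K\in\mathcal K$ and $\hat f\in\mathcal H_{\hat K}$ with $Q_\mu(\hat f,\hat K)\le Q_\mu(\mathcal K)+1$. For every loss and every distribution on $S\times\mathbb R$ as in Section 2,*

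$$\mathbb E\,\mathcal E(\hat f)\le\inf_{K\in\mathcal K,\ f\in\mathcal H_K}\Big\{\mathcal E(f)+\big(\|f\|_K^2+C\big)\frac{\log m}{\sqrt m}\Big\},$$

*where $C$ depends only on $\mathcal X$, $G$ and $S$.*

*(b) Suppose that $G$ has a preferred direction. Let $b$ be as in Theorem 2, and let $q(y,t)=\max(0,1-yt)$. For every learning algorithm using $m$ examples, there is a distribution on $S\times\{-1,1\}$ under which its expected risk is at least $1/2$, although $\mathcal E(f)=0$ for some $K\in\mathcal K(G)$ and some $f$ with $\|f\|_K\le b$.*

*Proof.* For fixed $K$ and $f$ we have $\mathbb E\,Q_\mu(\hat f,\hat K)\le m\mathcal E(f)+\mu\|f\|_K^2+1$. Part (a) follows from Lemma 1 and Theorem 1.

For (b), take the uniform distribution on $2m$ points given by Theorem 2, and label the points by independent uniform signs. Every labeling admits a function of norm at most $b$ with zero risk. With probability at least $1/2$, a test point is absent from the sample. Its label is then independent of the prediction, and the expected hinge loss is at least $1$. Thus some labeling forces expected risk at least $1/2$. □

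The rate in (a) is optimal up to the logarithm. Indeed, the constant kernel is invariant, and already for constant predictors the usual coin-tossing argument forces an excess hinge risk of order $m^{-1/2}$.

Note also that the constant in (a) does not depend on $\mathcal K$. If the basic kernels in the framework of [2] belong to $\mathcal K(G)$, their parameter set can be enlarged indefinitely without changing the bound.

### 4.1 Examples

In Euclidean space the inputs need not be bounded.

**Corollary 1.** *Let $\Gamma$ be a closed subgroup of $O(d)$. Let $\mathcal K$ consist of all normalized continuous kernels $k(x-t)$ on $\mathbb R^d$ with $k$ invariant under $\Gamma$. If every nonzero vector has an infinite $\Gamma$-orbit, then $\chi_m(\mathcal K,\mathbb R^d)\le C(\Gamma)\log^2m$ for $m\ge2$, and Theorem 3(a) holds with $S=\mathbb R^d$. Otherwise $\chi_m(\mathcal K,\mathbb R^d)$ is of order $m$.*

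*Proof.* Apply Theorems 1 and 2 to $G=\mathbb R^d\rtimes\Gamma$ and the unit ball. The class $\mathcal K$ is preserved by dilations, and every finite sample can be dilated into that ball. The risk bound follows from Lemma 1 as before. □

For $\Gamma=O(d)$ and $d\ge2$, this covers all normalized continuous kernels which are radial in $\mathbb R^d$. These include compactly supported and oscillating kernels, which are not mixtures of Gaussians. Much less symmetry suffices: on $\mathbb C^d$, the single circle of multiplications by $e^{i\theta}$ is enough. No finite group is enough, whatever its size.

Table 1 lists further cases. Each entry is read off from the action of the stabilizer on one tangent space.

**Table 1.** On a compact set with nonempty interior, all invariant kernels can be learned exactly when there is no preferred direction. Here $d\ge2$.

| Input space | Group | Preferred direction |
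|---|---|---|
| Sphere or hyperbolic space of dimension $d$ | all isometries | none |
| Unit sphere of $\mathbb C^d$ | $U(d)$ | $iz$ at the point $z$ |
| Flat torus | all isometries | every direction |
| $SO(3)$ | left and right translations | none |
| $SO(3)$ | left translations | every direction |
| $k$-planes in $\mathbb R^d$, $0<k<d$, $d\ge3$ | $O(d)$ | none |
| Orthonormal $k$-frames in $\mathbb R^d$, $2\le k<d$ | $O(d)$ | rotation within the span |
| Complete flags in $\mathbb C^d$ | $U(d)$ | none |
| Positive definite $d\times d$ matrices of determinant one | $SL(d,\mathbb R)$, by congruence | none |
| All positive definite $d\times d$ matrices | $GL(d,\mathbb R)$, by congruence | scaling |

## 5 Conclusion

We have determined when invariance under a closed group of isometries is, by itself, enough prior knowledge for learning a kernel from inputs in a compact region. The criterion is infinitesimal, and it separates a rate within a logarithm of the fixed-kernel rate from the absence of any distribution-free rate.

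Three questions remain. We do not know whether the factor $\log^2m$ in Theorem 1 can be removed. Our constant comes from compactness and Noetherian arguments, so we have not controlled its dependence on the dimension. Finally, we have treated unbounded inputs only in Euclidean space, and on spaces of exponential volume growth they would require a further argument.

## A Appendix

Section 3 uses two classical facts, in the following forms.

**Lemma 7.** *Let $\mathcal P$ be a finite-dimensional space of real analytic functions on a compact connected Lie group $H$. There are $\sigma\in(0,1]$ and $C$ such that*

$$\int_H|f(h)|^{-\sigma}dh\le C|f(h^*)|^{-\sigma},\qquad f\in\mathcal P,\quad h^*\in H,$$

*where $0^{-\sigma}=\infty$.*

*Proof.* It suffices to bound the integral uniformly on the compact set of $f\in\mathcal P$ with $\max|f|=1$. Fix such an $f_0$ and a point $h_0$. By analyticity and connectedness, there are local coordinates and an integer $j\ge0$ with $\partial_1^jf_0(h_0)\ne0$. Then $|\partial_1^jf|\ge c>0$ on a cube about $h_0$, for all $f$ near $f_0$.

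If $j\ge1$, the one-dimensional sublevel estimate [4] says that $\{|f|\le t\}$ meets each segment of the cube in the first coordinate direction in length at most $C_j(t/c)^{1/j}$. If $j=0$, this set misses the cube when $t<c$. A finite cover of the pairs $(f_0,h_0)$ gives an integer $l\ge1$ such that $\{|f|\le t\}$ has measure at most $Ct^{1/l}$ for all normalized $f$ and $0<t\le1$. Take $\sigma=1/(2l)$. □

**Lemma 8.** *Let $L$ be a connected Lie group of dimension at most $n$, with a left-invariant Riemannian metric satisfying $\|[X,X']\|\le c\|X\|\|X'\|$ on its Lie algebra. For $0<\delta\le1\le r$, the ratio of the volumes of the balls of radii $r$ and $\delta$ is at most $e^{Cr}\delta^{-n}$, where $C$ depends only on $n$ and $c$.*

*Proof.* The metric is complete. Koszul's formula gives $\|\nabla_XX'\|\le\frac32c\|X\|\|X'\|$ for left-invariant fields, so all sectional curvatures are at least $-6c^2$. By the Bishop–Gromov theorem [13], the ratio is at most the corresponding ratio in the simply connected space of the same dimension and constant curvature $-6c^2$. That ratio satisfies the stated bound. □

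**Proof of Lemma 1.** All suprema below run over $K\in\mathcal K$ and $f\in\mathcal H_K$. They can be restricted to a countable set, because the pairs $(f,\|f\|_K)$ lie in the separable metrizable space $C(\mathcal X)\times\mathbb R$ and $|f|\le\|f\|_K$. Symmetrization with an independent sample gives

$$\mathbb E\sup\big\{m\mathcal E(f)-Q_\mu(f,K)\big\}\le2\,\mathbb E\sup\Big\{\sum_j\varepsilon_jq(y_j,f(x_j))-\frac\mu2\|f\|_K^2\Big\}.$$

The contraction inequality holds in the presence of an additive term which does not depend on the signs [9]. Thus replacing $q(y_j,f(x_j))$ by $f(x_j)$ cannot decrease the right-hand side. By (3), maximizing over $f\in\mathcal H_K$ then gives $(\varepsilon,K_{\mathbf x}\varepsilon)/(2\mu)$. The left-hand side is therefore at most $m\chi_m(\mathcal K,S)/\mu$. Evaluating at $(\hat f,\hat K)$ and dividing by $m$ completes the proof. □
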